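# HOW MANY LABELS CERTIFY A FINITE AUTOMATON AT EVERY LENGTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample certifies length generalization if every hypothesis that fits it has error at most $\epsilon$ at each deployment length. We determine, up to constant factors, how many endpoint labels this takes for the class of all binary $n$-state automata. On uniformly random inputs, with $2^{-n/4}\le\epsilon\le 2^{-8}$, certifying all lengths at once takes $\Theta(n^3\log n/\epsilon)$ labels. The order is the same for teaching, adaptive querying, and passive sampling. The training strings have length $2^{O(n)}$, and exponential total length is unavoidable. For every stationary source, with no mixing assumption, $O(n^2\log n\log T/\epsilon^2)$ passive labels on strings of length at most $T$ certify all lengths up to $T$. Some stationary sources force even a teacher to use this many, provided $T\ge(n/\epsilon)^4$ and $(\log T)/\epsilon\le2^{c\sqrt n}$. The upper bounds rest on two results. A rank inequality bounds the error at one length by the average error over lengths up to it. Also, two automata reading one uniform input reach their joint time average in $2^{O(n)}$ steps, although they have $n^2$ joint states.

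## 1 INTRODUCTION

An automaton can be wrong on a constant fraction of the inputs of one length and almost always right at much shorter and much longer lengths. Its mistakes can also be confined to one residue class of lengths. Accuracy on a training distribution therefore does not obviously control the worst deployment length.

Anonymous (2027) made this difficulty precise. That paper measures error by a supremum over deployment horizons and asks how much evidence eliminates every hypothesis that is bad in this sense. It answers the question for one family of $3d$-state trigger automata, observed on strings of length at most $d$. There a teacher needs one label, an adaptive learner needs $d$, and a passive learner needs order $2^d$. The cost for finite automata in general is left undetermined.

The standard tools give poor bounds on that cost. Exact identification needs exponentially many labels. Treating each length as a separate learning problem costs a factor equal to the horizon $T$, and gives nothing when $T=\infty$.

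We find the order of the cost when the evidence may include long strings. Its dependence on the horizon is governed by the input source. In the parameter ranges of Theorem 3.1, that dependence is

$$\boxed{\ \text{arbitrary: } T\quad\longrightarrow\quad\text{stationary: }\log T\quad\longrightarrow\quad\text{uniform: }\min\{n,\log(T/n)\}.\ }$$

In each case passive sampling matches the best teacher, up to a constant, on the worst instance. In the last two cases it suffices to draw the training length roughly log-uniformly and label a string of that length from the source.

Our contributions are:

- **The cost of all lengths.** For binary $n$-state automata, uniform inputs, and $2^{-n/4}\le\epsilon\le2^{-8}$, teaching, querying, and passive sampling each need $\Theta(n^3\log n/\epsilon)$ labels.
- **Transfer under stationarity.** On any stationary source, one length distribution on $\{0,\dots,T\}$ controls the error at each of those lengths. The number of labels is logarithmic in $T$, with a matching lower bound in the range stated in the abstract.
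- **Relaxation of joint execution.** On uniform inputs, the time-averaged disagreement of any two $n$-state automata converges on the time scale $2^{O(n)}$. This carries the guarantee beyond the longest training string.
- **Extensions.** A polynomial bound for all lengths holds for hidden Markov sources with rational probabilities. A squared-loss transfer inequality holds for linear recurrent models on i.i.d. inputs.

## 2 Related Work

The deployment metric and the three evidence costs are taken from Anonymous (2027), who build on teaching dimension (Goldman & Kearns, 1995). Our lower bounds extend their aligned-block trigger. Labels on all strings of length at most $2n-2$ identify an $n$-state automaton (Moore, 1956; Chen et al., 2025), and exact identification needs exponentially many queries (Angluin, 1981). For C-RASP no computable length bound exists (Yang et al., 2026). On a single distribution, the sample cost is governed by the VC dimension $\Theta(n\log n)$ (Ishigami & Tani, 1997). General bounds for many distributions grow at least linearly in their number (Blum et al., 2017).

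The closest positive result is by Henry et al. (2026), who prove joint sample and length bounds for fixed-precision transformers. They compare outputs at every position. Their main argument uses a partially ordered difference automaton in which disagreement is absorbing, and this structure permits training lengths linear in its height. We allow arbitrary cycles, one label per string, and disagreement that appears and vanishes with length.

Several proof ideas have antecedents. Low-rank matrices with nonzero diagonal are known to be dense (Golovnev et al., 2018), and we use a triangular form of this fact. For one letter, our squared-loss bound is a discrete form of known inequalities for exponential sums (Borwein & Erdélyi, 2000; Erdélyi et al., 2020). Stationary weights of preimages, and short words that change them, come from synchronization theory (Friedman, 1990; Kari, 2003; Steinberg, 2011). Gusev (2014) showed that a random word can need exponential time to synchronize an automaton. Lemma B.1 gives a single-exponential upper bound for every synchronizing automaton.

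## 3 Theory: Evidence for Every Horizon

Fix an alphabet $\Sigma$ of size $k\ge2$, and let $n\ge2$. Let $\mathcal H_n$ be the set of functions $\Sigma^*\to\{0,1\}$ computed by complete deterministic automata with at most $n$ states. Then $|\mathcal H_n|\le2^nn^{kn}$. We write $\log$ for $\log_2$.

A *source* is a random infinite word $X=X_1X_2\cdots$. It is *stationary* if its law is shift-invariant, and *uniform* if its letters are independent and uniform. For $T\in\mathbb N\cup\{\infty\}$, put

$$d_\ell(f,g)=\Pr[f(X_1\cdots X_\ell)\ne g(X_1\cdots X_\ell)],\qquad d_{\le T}(f,g)=\sup_{0\le\ell\le T}d_\ell(f,g).$$

An observation is a pair $(x,f(x))$, where $x$ may be any finite word. A set of words *certifies* $f$ if every $g\in\mathcal H_n$ agreeing with $f$ on it has $d_{\le T}(f,g)\le\epsilon$. We consider four costs, each for the worst target $f\in\mathcal H_n$:

- **LGID** is the size of a smallest certifying set.
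- **AQ** is the number of deterministic adaptive queries needed until the consistent hypotheses have diameter at most $\epsilon$.
- **EAC** is the number of i.i.d. examples, from the best target-independent distribution, needed to obtain a certifying set with probability $2/3$.
- **PAC** is the number of such examples needed for some learner to output an arbitrary function within distance $\epsilon$ of $f$ with probability $2/3$.

All four definitions allow knowledge of $n$ and of the source.

### 3.1 Identification and Acquisition

**How much evidence does the whole class require?**

**Theorem 3.1 (Cost of certifying every length).** *There are constants $c>0$ and $n_0$ with the following property. Let $k=2$, $n\ge n_0$, and $2^{-n/4}\le\epsilon\le2^{-8}$. Then each of LGID, AQ, EAC, and PAC has the following order.*

*(a) For the uniform source and $2n\le T\le\infty$,*
$$\Theta\!\left(\frac{n^2\log n}{\epsilon}\,\min\Big\{n,\ \log\frac Tn\Big\}\right).$$

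*(b) For the worst stationary source, when $T\ge(n/\epsilon)^4$ and $(\log T)/\epsilon\le2^{c\sqrt n}$,*
$$\Theta\!\left(\frac{n^2\log n\,\log T}{\epsilon^2}\right).$$

*(c) For the worst unrestricted source, when $2n\le T\le2^{n/4}$,*
$$\Theta\!\left(\frac{T\,n\log n}{\epsilon}\right).$$

*The upper bounds hold for every fixed $k$, all $n\ge2$, all $\epsilon\in(0,1)$, and all $T\ge2n$, with $T$ finite in (b) and (c). In each case they are attained by labeling prefixes of the source, with a length distribution depending only on $n$, $k$, and $T$.*

This is consistent with the separation of Anonymous (2027), which restricts both the class and the string length. Once long strings are allowed, polynomially many passive labels certify any $n$-state target at all lengths on uniform inputs. An exponential cost remains in the number of letters, and a teacher pays it too.

**Proposition 3.2 (Long strings are necessary).** *For the uniform binary source, $T=\infty$, and $\epsilon<1$, every set certifying the zero function has total length at least $2^{n-1}$.*

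Appendix C proves both statements from the results below.

### 3.2 Transfer Between Lengths

**Can an error be confined to one length?** Say that a function $u$ from words to a field has *rank at most $r$* if

$$u(x)=\alpha M_x\beta,\qquad M_x=M_{x_1}\cdots M_{x_t},$$

for $r\times r$ matrices $M_a$, a row $\alpha$, and a column $\beta$. Ranks are subadditive. Hence $f-g$ has rank at most $2n$ for $f,g\in\mathcal H_n$.

**Theorem 3.3 (Length transfer).** *Let $u$ have rank at most $r\ge1$ over any field. Put*
$$p_t=\Pr[u(X_1\cdots X_t)\ne0],\qquad \bar p_\ell=\frac1{\ell+1}\sum_{t=0}^{\ell}p_t.$$
*If the source is stationary, then $p_\ell^2\le2r\,\bar p_\ell$. If it is i.i.d., then $p_\ell\le2r\,\bar p_\ell$.*

The stationary case includes uniformly placed windows of any fixed cyclic text. There is also a real-valued version, which applies to the difference of two linear recurrent models with input-dependent transitions and linear readouts.

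**Proposition 3.4 (Squared loss).** *Let $u$ have rank at most $r$ over $\mathbb R$, let the source be i.i.d., and put $e_t=\mathbb E\,u(X_1\cdots X_t)^2$. For every finite $T$,*
$$\max_{\ell\le T}e_\ell\le2r\sum_{t=0}^{2T}\frac{e_t}{t+1}.$$

No stability assumption or bound on the weights is needed. Appendix A contains both proofs.

### 3.3 Composition: Relaxation of Joint Execution

**How late can new behavior appear?** Two automata reading one uniform word form a Markov chain on $n^2$ pairs of states. Some pairs take time $2^{\Omega(n^2)}$ to reach. For example, the machines may count the current run of ones modulo $n$ and modulo $n-1$. Time averages nevertheless settle much sooner.

**Theorem 3.5 (Pair-state relaxation).** *For the uniform source and any $f,g\in\mathcal H_n$, there is a number $d_*$ such that, for all $\ell\ge0$,*
$$\Big|\sum_{t=0}^{\ell}\big(d_t(f,g)-d_*\big)\Big|\le k^{70n}.$$

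The automata may be reducible, periodic, or non-synchronizing. We have not optimized the constant 70. The proof is in Appendix B.

### 3.4 An End-to-End Certificate

**Which lengths should be sampled?** For a cutoff $L$, define

$$w_t=\min\Big\{1,\frac{4n}{t+1}\Big\},\qquad W_L=\sum_{t=0}^Lw_t\le4n\Big(1+\ln\max\Big\{1,\frac{L+1}{4n}\Big\}\Big).$$

The distribution $\mu_L$ draws $t\in\{0,\dots,L\}$ with probability $w_t/W_L$ and returns the length-$t$ prefix of a fresh copy of the source. Write $\operatorname{err}_L(f,g)=\Pr_{x\sim\mu_L}[f(x)\ne g(x)]$.

**Theorem 3.6 (One distribution controls every length).** *Let $f,g\in\mathcal H_n$.*

1. *For every stationary source, $d_{\le L}(f,g)^2\le W_L\operatorname{err}_L(f,g)$.*
2. *For every i.i.d. source, $d_{\le L}(f,g)\le W_L\operatorname{err}_L(f,g)$.*
3. *For the uniform source and $L=k^{80n}$,*
$$\sup_{\ell\ge0}d_\ell(f,g)\le2W_L\operatorname{err}_L(f,g),\qquad W_L=O(n^2\log k).$$

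The theorem does not require a perfect fit. It turns the error of any $n$-state hypothesis on one validation distribution into a deployment guarantee.

**Corollary 3.7 (Hidden Markov sources).** *Suppose an $s$-state machine generates the source from a fixed initial state. At each step it draws one of $\kappa\ge2$ equally likely symbols, which together with its state determines an output letter and the next state. For fixed $k$, all four costs at $T=\infty$ are $O(n^3s^2\log n\log\kappa/\epsilon)$.*

**Corollary 3.8 (Recovery with queries).** *Given a certifying sample of words of length at most $L$, an automaton within distance $\epsilon$ of the target can be found with $O(kn^2+n\log L)$ further membership queries. The running time is polynomial in $n$, $k$, and the total length of the sample.*

## 4 Discussion

The factors in Theorem 3.1(a) correspond to different ways of hiding an error. The lower bound combines all of them within a single budget of $n$ states.

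| Factor | Where the error hides | Why there is no more room |
|---|---|---|
| $n\log n/\epsilon$ | A set of prefixes | Counting automata |
| $n$ | A residue class of lengths | Theorem 3.3 |
| $\min\{n,\log(T/n)\}$ | A scale of lengths | The horizon and Theorem 3.5 |

A stationary source offers one more hiding place. It can correlate the beginning and end of a word at particular lengths, and this produces the second factor $1/\epsilon$ in part (b). It can also create far more than $n$ relevant scales.

The results have limits. They assume a known state bound and concern worst-case targets. For general stationary sources the guarantee stops at the longest training length. The passive bounds are statistical, and the efficient procedure of Corollary 3.8 uses queries. The lower bounds do not cover randomized adaptive learners that need only be right with high probability. We make no claim about gradient training.

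## 5 Conclusion

On uniform inputs, polynomially many random endpoint labels certify a finite automaton at every length, provided the strings may be exponentially long. On any stationary source, the number needed up to horizon $T$ is at most logarithmic in $T$. In the ranges of Theorem 3.1, roughly log-uniform training lengths are optimal for these two settings, and a teacher saves only a constant factor in the worst case.

## REFERENCES

V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8, 1989.

D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51, 1981.

Anonymous. When does finite evidence support length generalization? Under review at ICLR, 2027.

A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

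P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, 316, 2000.

J.-M. Champarnaud and J.-E. Pin. A maxmin problem on finite automata. *Discrete Applied Mathematics*, 23, 1989.

T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. *ICML*, 2025.

T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.

J. Friedman. On the road coloring problem. *Proceedings of the AMS*, 110, 1990.

S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. *IEEE Transactions on Information Theory*, 64, 2018.

V. Gusev. Synchronizing automata with random inputs. arXiv:1404.6731, 2014.

M. Henry, M. Rizvi-Martel, and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.

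Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Applied Mathematics*, 74, 1997.

J. Kari. Synchronizing finite automata on Eulerian digraphs. *Theoretical Computer Science*, 295, 2003.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.

R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103, 1993.

B. Steinberg. The averaging trick and the Černý conjecture. *International Journal of Foundations of Computer Science*, 22, 2011.

A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

## A Transfer Between Lengths

**Lemma A.1.** *Let $H$ be a square matrix of rank at most $r$ with $\nu$ nonzero diagonal entries. Then at least $\nu^2/(2r)$ of the entries $H_{ij}$ with $i\le j$ are nonzero.*

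*Proof.* Assume $\nu>0$. Form a graph on the $\nu$ indices with nonzero diagonal entry, joining $i<j$ when $H_{ij}\ne0$. Let it have $e$ edges. An independent set indexes a triangular submatrix with nonzero diagonal, so its size is at most $r$. Turán's theorem gives an independent set of size at least $\nu^2/(\nu+2e)$. Hence $\nu+e\ge(\nu+2e)/2\ge\nu^2/(2r)$. □

*Proof of Theorem 3.3.* For any words $a_0,\dots,a_\ell$ and $b_0,\dots,b_\ell$, the matrix

$$H_{ij}=u(a_ib_j)=(\alpha M_{a_i})(M_{b_j}\beta)$$

has rank at most $r$. We choose random words so that, for $i\le j$, the word $a_ib_j$ is distributed as a source prefix of length $\ell+i-j$. Each length $t\le\ell$ arises from at most $\ell+1$ such pairs. Taking expectations in Lemma A.1 then gives

$$\mathbb E\,\nu^2\le2r\sum_{i\le j}p_{\ell+i-j}\le2r(\ell+1)^2\bar p_\ell. \tag{1}$$

For a stationary source, take $a_i=X_{\ell-i+1}\cdots X_\ell$ and $b_j=X_{\ell+1}\cdots X_{2\ell-j}$. Each $a_ib_j$ is a contiguous window, so it has the required law. We have $\mathbb E\nu=(\ell+1)p_\ell$, and therefore $\mathbb E\nu^2\ge(\ell+1)^2p_\ell^2$.

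For an i.i.d. source, take $a_i=X_1\cdots X_i$ and $b_j=X_{j+1}\cdots X_\ell$. When $i\le j$, the two words use disjoint positions, so $a_ib_j$ has the required law. Every diagonal entry equals $u(X_1\cdots X_\ell)$, and therefore $\mathbb E\nu^2=(\ell+1)^2p_\ell$.

Substituting into (1) proves both claims. □

*Proof of Proposition 3.4.* For a source word $x$ of length $i$, let

$$U_i=\mathbb E[(\alpha M_x)^\top(\alpha M_x)],\qquad V_i=\mathbb E[(M_x\beta)(M_x\beta)^\top].$$

Independence gives $e_{i+j}=\operatorname{tr}(U_iV_j)=\|U_i^{1/2}V_j^{1/2}\|_F^2$. The block matrix $H=(U_i^{1/2}V_{\ell-j}^{1/2})_{0\le i,j\le\ell}$ has rank at most $r$. Deleting off-diagonal blocks cannot increase the nuclear norm $\|\cdot\|_*$, so

$$(\ell+1)\sqrt{e_\ell}=\sum_i\|H_{ii}\|_F\le\sum_i\|H_{ii}\|_*\le\|H\|_*\le\sqrt r\,\|H\|_F.$$

Squaring gives

$$e_\ell\le\frac r{(\ell+1)^2}\sum_{i,j=0}^{\ell}e_{i+j}\le\frac r{\ell+1}\sum_{t=0}^{2\ell}e_t\le2r\sum_{t=0}^{2\ell}\frac{e_t}{t+1}.\qquad\square$$

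We will also use the following standard fact.

**Lemma A.2.** *A nonzero function of rank at most $r$ is nonzero on some word of length less than $r$.*

*Proof.* The spaces $\operatorname{span}\{\alpha M_x:|x|\le j\}$ increase with $j$, and remain constant once two consecutive ones agree. The first has dimension one, so they are constant from $j=r-1$ onward. □

## B Composition

Let $\Sigma$ act deterministically on a set $Q$ of $N\ge2$ states. Write $qx$ for the state reached from $q$ on the word $x$, and extend this notation to pairs and sets. Let $M_x$ be the $0/1$ transition matrix of $x$. Set

$$K=k^N\ge2^N\ge2N,\qquad\rho=\min_x|Qx|.$$

All random letters in this appendix are independent and uniform.

### B.1 Reaching a smallest image

**Lemma B.1.** *A random word $x$ of length $B=K^9$ satisfies $|Qx|=\rho$ with probability at least $1/2$.*

*Proof.* **Entering the closed components.** Let $Q_0$ be the union of the closed strongly connected components. From each state, some word of length $N$ leads into $Q_0$. Thus a random word $x_0$ of length $NK^2$ satisfies $Qx_0\subseteq Q_0$, except with probability at most $N(1-1/K)^{K^2}\le Ne^{-K}\le1/4$.

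**Integer weights.** For $S\subseteq Q_0$, write $y^{-1}S=\{p\in Q_0:py\in S\}$. For $q\in Q_0$, let $\pi(q)$ count the spanning trees directed toward $q$ in the transition multigraph of its component. This is an integer in $[1,K]$, since a tree chooses one letter at every other state of the component.

The Markov chain tree theorem says that these counts are proportional to the stationary distribution on each component (Anantharam & Tsoucas, 1989). Hence

$$\frac1k\sum_{a\in\Sigma}\pi(a^{-1}S)=\pi(S). \tag{2}$$

Call $S$ *frozen* if $\pi(y^{-1}S)=\pi(S)$ for every word $y$. Preimages of frozen sets are frozen. The function $y\mapsto\pi(y^{-1}S)-\pi(S)$ has rank at most $N+1$. By Lemma A.2, if $S$ is not frozen, some word of length at most $N$ changes its weight.

**A martingale.** Fix $q\in Q_0$, draw letters $a_1,a_2,\dots$, and put $S_t=(a_t\cdots a_1)^{-1}\{q\}$. Then $S_t=a_t^{-1}S_{t-1}$. By (2), $\pi(S_t)$ is an integer-valued martingale in $[0,K^2]$. The expected sum of its squared increments is therefore at most $K^4$.

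Whenever $S_{jN}$ is not frozen, the next $N$ steps contain a nonzero increment with conditional probability at least $1/K$. Freezing is permanent, so for every $s$,

$$\frac sK\Pr[S_{sN}\text{ is not frozen}]\le K^4.$$

Take $s=K^7$ and sum over $q$. For a random word $x_1$ of length $NK^7$, all the sets $x_1^{-1}\{q\}$ are frozen, except with probability at most $N/K^2\le1/4$.

**Conclusion.** Suppose they are all frozen. The weights are positive, so $(yx_1)^{-1}\{q\}$ is empty exactly when $x_1^{-1}\{q\}$ is. Thus $Q_0yx_1=Q_0x_1$ for every $y$. Choosing $y$ with $|Qy|=\rho$ gives $|Q_0x_1|\le\rho$.

Hence $|Qx_0x_1|=\rho$ with probability at least $1/2$. The word $x_0x_1$ has length at most $K^9$, and further letters preserve this property. □

### B.2 Motion inside a smallest image

By Lemma B.1, there is a set $I$ of size $\rho$ such that $Qx=I$ for at least a fraction $2^{-N-1}\ge K^{-2}$ of the words $x\in\Sigma^B$. Call these words *anchors*. For every anchor $x$ and every word $y$,

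$$Iyx=I, \tag{3}$$

because $Iyx=Qxyx$ is contained in $I$ and has at least $\rho$ elements.

The words $y$ with $Iy=I$ induce a permutation group $G$ on $I$. Cut an infinite random input into *excursions*, each the shortest nonempty prefix $y$ of the remaining input with $Iy=I$. The excursions are i.i.d. Waiting for an anchor among consecutive blocks of length $B$ shows, by (3), that their mean length is at most $BK^2=K^{11}$. Let $\sigma\in G$ be the permutation induced by one excursion.

**Lemma B.2.** *If $R\subseteq I\times I$ is not $G$-invariant, then $\Pr[R\sigma\ne R]\ge K^{-16}$.*

*Proof.* Fix an anchor $x$. By (3), $yx$ permutes $I$ for every $y$. Its permutation matrix has the form $\Pi(y)=EM_yE'$, with $E$ and $E'$ independent of $y$. Identify $R$ with its $0/1$ matrix. Then

$$Ryx=R\quad\Longleftrightarrow\quad R\,\Pi(y)-\Pi(y)\,R=0.$$

Although this condition concerns pairs, it is linear in $M_y$. Each entry of the commutator is a function of $y$ of rank at most $2N$.

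The commutator is not identically zero. To see this, choose $y_0$ with $Iy_0=I$ and $Ry_0\ne R$. Since $x$ permutes $I$, the sets $Ry_0x$ and $Rx$ differ, so one of them differs from $R$. Lemma A.2 now gives a word $y$ with $|y|<2N$ and $Ryx\ne R$.

This $y$ may depend on $x$, but there are fewer than $K^2$ choices for it. One choice therefore works for a set of anchors of probability at least $K^{-4}$. With probability at least $K^{-6}$, the input begins with that $y$ followed by one of those anchors.

By (3), such a prefix is a concatenation of excursions. There are at most $B+2N\le K^{10}$ of them, and at least one does not preserve $R$. A union bound gives $K^{10}\Pr[R\sigma\ne R]\ge K^{-6}$. □

Let $P$ be the chain on $Q\times Q$ in which both coordinates read the same random letter. Let $Z$ contain one representative of each $G$-orbit in $I\times I$.

**Lemma B.3.** *From every pair, the expected time to reach $Z$ is at most $K^{34}$. The set $Z$ consists of exactly one state from each closed class of $P$.*

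*Proof.* Fix an orbit $\Omega$ with representative $z^*$. The kernel $\Gamma(z,z')=\Pr[z\sigma=z']$ on $\Omega$ is doubly stochastic. A nonempty proper subset $R\subset\Omega$ is not $G$-invariant, so Lemma B.2 gives

$$\sum_{z\in R,\ z'\notin R}\Gamma(z,z')\ge K^{-16}. \tag{4}$$

In particular, $\Gamma$ is irreducible. Let $h(z)$ be the expected number of excursions needed to reach $z^*$, and let $h_{\max}$ be its maximum. We have $h(z^*)=0$, and $h-\Gamma h=1$ elsewhere. Double stochasticity gives

$$\frac12\sum_{z,z'}\Gamma(z,z')\big(h(z)-h(z')\big)^2=\sum_zh(z)\,(h-\Gamma h)(z)\le|\Omega|\,h_{\max}.$$

If $h_{\max}>0$, two consecutive values of $h$ differ by at least $h_{\max}/|\Omega|$. Applying (4) to the states above this gap bounds the left side below by $\frac12K^{-16}(h_{\max}/|\Omega|)^2$. Hence

$$h_{\max}\le2|\Omega|^3K^{16}\le2N^6K^{16}\le K^{22}.$$

Any pair enters $I\times I$ by the end of the first anchor block, in expected time at most $K^{11}$. By Wald's identity it then reaches $Z$ in expected time at most $K^{22}K^{11}$. The total is at most $K^{34}$.

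For the second claim, suppose $z,z'\in Z$ and $z'=zy$. For an anchor $x$ we have $z'x=z(yx)$, and both $x$ and $yx$ act on $I$ as elements of $G$. So $z$ and $z'$ lie in one orbit, which forces $z=z'$. Every pair can reach $Z$. Hence each $z\in Z$ is recurrent, and each closed class contains exactly one member of $Z$. □

### B.3 Time averages

*Proof of Theorem 3.5.* Let $Q$ be the disjoint union of the two automata, padded to $N=2n$ states. Let $\psi(p,q)$ indicate that $p$ and $q$ have different outputs. Then $d_t(f,g)=P^t\psi(z_0)$, where $z_0$ is the pair of initial states.

Let $\bar\psi$ be the Cesàro limit of $P^t\psi$. It satisfies $P\bar\psi=\bar\psi$, and on each closed class it equals the stationary mean of $\psi$. Put $\phi=\psi-\bar\psi$, so that $|\phi|\le1$. Write $(\zeta_t)$ for the pair chain, let $\tau=\min\{t\ge0:\zeta_t\in Z\}$, and define

$$\Phi(z)=\mathbb E_z\sum_{t<\tau}\phi(\zeta_t).$$

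Lemma B.3 gives $|\Phi|\le K^{34}$.

Off $Z$, conditioning on the first step gives $\Phi=\phi+P\Phi$. For $z\in Z$, the quantity $\phi(z)+P\Phi(z)$ is the expected sum of $\phi$ over one return cycle to $z$. This equals the mean return time multiplied by the stationary mean of $\phi$, which is zero. Since $\Phi(z)=0$, the identity $\phi=\Phi-P\Phi$ holds everywhere. Therefore

$$\Big|\sum_{t=0}^{\ell}(P^t\psi-\bar\psi)\Big|=|\Phi-P^{\ell+1}\Phi|\le2K^{34}\le k^{70n}.$$

Evaluate at $z_0$ and set $d_*=\bar\psi(z_0)$. □

## C Identification, Acquisition, and Recovery

### C.1 Upper bounds

*Proof of Theorem 3.6.* Write $d_t=d_t(f,g)$ and $\bar d_\ell=\frac1{\ell+1}\sum_{t\le\ell}d_t$. Put

$$\Lambda=\sum_{t\le L}w_td_t=W_L\operatorname{err}_L(f,g).$$

Let $\ell\le L$. If $\ell<4n$, then $w_\ell=1$, so $d_\ell^2\le d_\ell\le\Lambda$. Otherwise $w_t\ge4n/(\ell+1)$ for all $t\le\ell$, so $4n\bar d_\ell\le\Lambda$. Theorem 3.3 with $r=2n$ now proves parts 1 and 2.

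For part 3, assume $f\ne g$. By Lemma A.2 they differ on a word of length less than $2n$, so $\Lambda\ge k^{-2n}$. Lengths $\ell\le L$ are covered by part 2. For $\ell>L$, Theorem 3.5 places both $\bar d_\ell$ and $\bar d_L$ within $k^{70n}/L=k^{-10n}$ of $d_*$. Theorem 3.3 then gives

$$d_\ell\le4n\bar d_\ell\le4n\bar d_L+8nk^{-10n}\le\Lambda+k^{-2n}\le2\Lambda.\qquad\square$$

*Proof of the upper bounds in Theorem 3.1.* Suppose every pair in $\mathcal H_n$ at distance greater than $\epsilon$ disagrees with probability at least $\gamma$ under a distribution $\mu$. By the usual union bound (Blumer et al., 1987), a sample of size

$$\Big\lceil\gamma^{-1}\big(2\ln|\mathcal H_n|+\ln(1/\delta)\big)\Big\rceil \tag{5}$$

separates all such pairs with probability at least $1-\delta$. A separating sample certifies every target. Querying one fixed separating sample leaves diameter at most $\epsilon$. Taking $\delta=1/3$ shows that all four costs are $O(n\log n/\gamma)$.

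- For (a), use $\mu_L$ with $L=\min\{T,k^{80n}\}$. Theorem 3.6 gives $\gamma=\epsilon/(2W_L)$, and $W_L=O(n\min\{n,\log(T/n)\})$.
- For (b), use $\mu_T$, for which $\gamma=\epsilon^2/W_T$.
- For (c), draw the length uniformly from $\{0,\dots,T\}$, for which $\gamma=\epsilon/(T+1)$. □

*Proof of Corollary 3.7.* Compose $f$ and $g$ with the generator. This gives two $ns$-state automata reading uniform words over $\kappa$ letters, with the same values $d_t$. Apply Theorem 3.6(3) with $(ns,\kappa)$ in place of $(n,k)$. Then (5) applies with $\gamma=\Omega(\epsilon/(n^2s^2\log\kappa))$. □

*Proof of Corollary 3.8.* The algorithm of Rivest & Schapire (1993) learns an $n$-state automaton in polynomial time, using at most $n$ equivalence queries and $O(kn^2+n\log L)$ membership queries when counterexamples have length at most $L$. Its hypotheses have at most $n$ states. Answer each equivalence query with a misclassified sample word, and stop when there is none. The final hypothesis lies in $\mathcal H_n$ and fits the certifying sample. □

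### C.2 A lower-bound criterion

**Lemma C.1.** *Suppose $CV$ pairwise disjoint sets of words, called atoms, are grouped into $C$ cells of $V$ atoms each. Assume that:*

1. *the indicator of any union of atoms from one cell belongs to $\mathcal H_n$;*
2. *for each cell there is a length $\ell\le T$ at which each of its atoms has probability greater than $4\epsilon/V$.*

*Then all four costs are at least $CV/8$.*

*Proof.* A set of at most $CV/2$ words misses at least half the atoms of some cell. The indicator of the union of those atoms vanishes on the set and is at distance greater than $2\epsilon$ from zero. So LGID exceeds $CV/2$. A completed run of queries and a successful passive sample are both certifying sets, so the same holds for AQ and EAC.

For PAC, suppose there are at most $CV/8$ examples. Independently of the sampled words, choose a uniform cell and let the target be a uniformly random union of its atoms. The expected number of its atoms that are hit is at most $V/8$. So with probability at least $3/4$, at least half are missed.

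On this event, toggle every missed atom. This pairs equally likely targets that have identical labels and are more than $2\epsilon$ apart. Any output fails on one target of each pair. The failure probability is therefore at least $3/8>1/3$. □

**Addresses.** In each construction, the atoms of a cell are indexed by $v$ input bits called the *address*. Any function of $v$ bits has a layered automaton whose states are its subfunctions. Its size is at most

$$\sum_{i=0}^v\min\{2^i,2^{2^{v-i}}\}=O(2^v/v),$$

as follows by splitting the sum at $v-i=\log(v/2)$; see Champarnaud & Pin (1989). Thus, for any fixed $\theta>0$ and large $n$, we can choose $V=2^v=\Theta(n\log n)$ so that any set of addresses can be tested with $\theta n$ states. An unwanted address leads to a rejecting sink, and all wanted addresses lead to one common state. The state counts of successive stages therefore add.

### C.3 The uniform source

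**Construction.** Take $\theta=1/4$. Let $b$ be the largest integer with $2^{-b}>32\epsilon$, so $2^b=\Theta(1/\epsilon)$ and $b\le n/4$. Put

$$D=\lfloor n/50\rfloor,\qquad J=\min\{D-1,\lfloor\log(T/n)\rfloor\}.$$

Parse a word as a $b$-bit tag, an address, complete blocks of $D$ bits, and fewer than $D$ leftover bits. The *level* of a block is its number of leading zeros.

For $a\in\{0,1\}^b$, $1\le j\le J$, and $0\le i<D$, the cell $(a,j,i)$ consists of the words with tag $a$, maximum level exactly $j$ among complete blocks, and $i$ leftover bits. These cells are disjoint.

**State complexity.** The tag and address need at most $n/2$ states. After them, the automaton stores:

- the position in the current block;
- whether that block is all zero so far, or has level below, equal to, or above $j$;
- whether the maximum over completed blocks is below, equal to, or above $j$.

This takes at most $12D\le n/4$ states. With one sink, the total is at most $n$.

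**Probability.** Take $\ell=b+v+2^jD+i$. Then $\ell\le n/2+T/50+n/50\le T$. There are $2^j$ independent blocks, and their maximum level equals $j$ with probability

$$(1-2^{-j-1})^{2^j}-(1-2^{-j})^{2^j}\ge\frac12-\frac1e>\frac18.$$

Each atom therefore has probability greater than $2^{-b}/(8V)>4\epsilon/V$. Lemma C.1 with $C=2^bJD$ proves the lower bound in Theorem 3.1(a). □

*Proof of Proposition 3.2.* A set of total length less than $2^{n-1}$ omits some $y\in\{0,1\}^{n-1}$ as a factor. The indicator that a word contains $y$ belongs to $\mathcal H_n$ and vanishes on the set. Its disagreement with zero tends to one as the length grows. □

### C.4 Stationary sources

We first work over the six letters $\{0,1\}\times\{0,1,\#\}$ and then encode them in binary. Let $\theta$ be a small constant, and let $A$ be the largest power of two below $1/(64\epsilon)$. Put

$$D=\lfloor\theta n\rfloor,\qquad J=\lfloor\tfrac14\log T\rfloor,\qquad q=1+\log A+\lceil\log(J+2)\rceil,\qquad F=8qD.$$

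The hypotheses give $q\le c\sqrt n+O(1)$. For large $n$ we therefore have $2q\le D$, $F/4\ge v+2D$, and $FA\le(n/\epsilon)^2\le\sqrt T$.

**The source.** The first track consists of independent fair bits. The second track is a sequence of *frames* of $F$ symbols each. Frame number $Ae+a$, where $0\le a<A$, has tag $a$. Its level is the 2-adic valuation of $e$, capped at $J+1$.

Each frame consists of copies of a $q$-symbol *record*, namely $\#$ followed by the tag and level in binary. The second track is periodic, with period $FA2^{J+1}$. Start it at a uniform position in its period, independently of the first track. The resulting source is stationary.

**Construction.** The address is the first track of the first $v$ letters. Cut the rest of the word into blocks of $D$ letters. Require the second track of each complete block to have its first $\#$ within the first $q$ positions, followed by $q-1$ bits. These bits define the tag and level of the block.

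For $0\le a,a'<A$, $1\le j\le J$, and $0\le i<D$, the cell $(a,a',j,i)$ consists of such words in which:

- the first complete block has tag $a$, and the last has tag $a'$;
- the maximum level of a complete block is $j$;
- there are $i$ leftover letters.

These cells are disjoint.

**State complexity.** In the first $2q$ positions of a block, the automaton stores its position, the position of the first $\#$, and a constant number of flags. The flags record validity and the comparisons with $a$, $a'$, and $j$, both for the current block and for the blocks already completed. In the rest of the block it stores only its position and the flags. Including the address, this takes $O(\theta n+q^2)$ states.

**Probability.** Let $\Delta=A2^{j-1}+a'-a\ge1$. Choose

$$\ell\in[F\Delta+F/4,\ F\Delta+F/2]\quad\text{with}\quad\ell-v\equiv i\pmod D.$$

Then $\ell\le FA2^j\le T^{3/4}$.

With probability $1/(4A)$, the source starts in the first quarter of a frame $Ae+a$. Given this event, $e$ is uniform modulo $2^{J+1}$. The length-$\ell$ prefix meets exactly the frames from $Ae+a$ to $A(e+2^{j-1})+a'$, and contains at least $F/4$ letters of each. Every one of these frames therefore contains a complete block. The first and last complete blocks have tags $a$ and $a'$.

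The interval $[e,e+2^{j-1}]$ contains at most one multiple of $2^j$. So the maximum level is $j$ exactly when this interval contains an odd multiple of $2^j$. That has probability $(2^{j-1}+1)/2^{j+1}>1/4$. The address is uniform and independent of the second track. Each atom thus has probability greater than $1/(16AV)>4\epsilon/V$.

**Binary encoding.** Encode the six letters by distinct nine-bit words of the form $110\,b_1\,0\,b_2\,0\,b_3\,0$. Shift the encoded source by an independent uniform offset modulo nine. The result is stationary, and $11$ occurs in it only at the start of a codeword.

A decoder of constant size skips to the first $11$ and decodes complete codewords from there, rejecting invalid ones. Replace each atom by its preimage under this decoder. Disjointness is preserved, and state counts grow by a constant factor. They are at most $n$ if $\theta$ and $c$ are small enough.

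For every offset, a source prefix of $9\ell+8\le T$ bits decodes to exactly $\ell$ letters, distributed as a prefix of the six-letter source. The atom probabilities are therefore unchanged. Lemma C.1 with $C=A^2JD$ proves the lower bound in Theorem 3.1(b). □

### C.5 Unrestricted sources

Take $b$ and $v$ as in Appendix C.3, and put $q=\lceil\log T\rceil\le n/4+1$. The source consists of $b+v$ fair bits followed by a periodically repeated binary de Bruijn sequence of order $q$.

For $n\le\ell\le T$, let $y_\ell$ be the last $q$ bits of the length-$\ell$ prefix. These words are deterministic, since $b+v+q\le n$. They are pairwise distinct, since $T\le2^q$.

The cell $(a,\ell)$ consists of the words with tag $a$ whose part after the address ends in $y_\ell$. These cells are disjoint. Matching the suffix takes $q+1$ states, so the total is at most $n$. At length $\ell$, each atom has probability $2^{-b}/V>4\epsilon/V$. Lemma C.1 with $C=2^b(T-n+1)$ proves the lower bound in part (c), which completes the proof of Theorem 3.1. □
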